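# Breaking Symmetry Continuously: Biases, Triality and the Number 24

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed equivariance lets a deterministic function return an output that is less symmetric than its input. We ask on which input spaces a *continuous* function can use this freedom, and answer the question for every representation of every compact Lie group. For connected groups, whenever some continuous map breaks symmetry, a constant map already does, with exactly two exceptional families. One comes from triality for Spin(8), where a linear layer breaks symmetry although no constant can. The other comes from Sp(n) acting on ℍⁿ with n divisible by 24, where a continuous map breaks symmetry although no linear layer can. The proof decides when the principal bundle over the generic orbit of a representation reduces to a proper subgroup.

## 1. Introduction

An equivariant function keeps every symmetry of its input (Smidt et al., 2021). To escape this, Kaba and Ravanbakhsh (2023) study *relaxed equivariance*, introduced for canonicalization by Kaba et al. (2023):
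$$\phi(gx)\in g\,G_x\,\phi(x)\qquad\text{for all } g\in G,\ x\in X,$$
where $G_x$ is the stabilizer of $x$. They give constraints under which a linear layer has this property. Whether any continuous solution actually breaks symmetry is a separate question. It matters because ordinary networks are continuous.

Later work supplies an auxiliary input (Xie and Smidt, 2024) or randomness (Lawrence et al., 2025). Dym et al. (2024) rule out continuous choices of orbit representatives for several point cloud actions. The closest results are in topology. Reductions of structure groups over spheres were studied by Leonard (1971), Čadek and Crabb (2006), Bor et al. (2021) and Martínez-Sandoval (2026). Sections between Stiefel manifolds were studied by Whitehead (1963) and Suter (1970).

Here we allow all representations, all output spaces and all ways of partially breaking a stabilizer. We classify the inputs on which symmetry can be broken by a continuous map, by a linear map, and by a constant. To our knowledge, the first two classifications are new.

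Notation and the published results we use are collected in Appendix A.

## 2. Continuity Obstructs Symmetry Breaking

Let $G$ be a compact Lie group and $X\ne0$ a finite-dimensional orthogonal representation. A **breaker** is a relaxed equivariant map from $X$ to some finite-dimensional representation $Y$ that is not equivariant. Equivalently, it is relaxed equivariant and some $G_x$ moves $\phi(x)$.

Let $H$ be the principal stabilizer, that is, the stabilizer of a generic input. Call a closed subgroup $K$ **rigid** in $G$ if there is no proper closed $M\subset K$ admitting a continuous map
$$f:G\to K/M,\qquad f(gk)=k^{-1}f(g).$$
In other words, the principal bundle $G\to G/K$ has no proper reduction.

**Proposition 1.** *A continuous breaker exists if and only if $H$ is not rigid in $G$.*

See Appendix B.1. For a finite group acting faithfully, $H$ is trivial, so continuity forces equivariance. For SO(3) on $\mathbb R^3$, the obstruction is a form of the hairy ball theorem. The general case needs the following pairs.

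**Proposition 2.** *These standard inclusions are rigid.*

- *(a) $SO(m)\subset SO(m+1)$ for even $m\ge8$; $SU(m)\subset SU(m+1)$ for even $m\ge4$; $Sp(m)\subset Sp(m+1)$ for $m\ge2$ with $24\nmid m+1$; $SU(3)\subset \mathrm G_2$.*
- *(b) $SO(m)\subset SO(m+2)$ for odd $m\ge7$; $SU(m)\subset SU(m+2)$ for odd $m\ge3$; $Sp(m)\subset Sp(m+2)$ for $24\mid m+1$.*
- *(c) $SO(5)$ and $SO(6)$ in $SO(9)$.*
- *(d) The spinor stabilizer $Spin'(7)$ and its subgroup $\mathrm G_2$, both in $Spin(9)$.*

Part (a) is essentially due to Leonard. All parts are proved in Appendix B.2.

## 3. Continuous Relaxed Equivariance

A connected $G$ is finitely covered by the product of a torus and simply connected simple groups. We call the latter its *factors*. Consider three conditions, in which the trivial summand may be zero.

- **(R) Redundancy.** A proper closed subgroup of $G$ has the same orbits on $X$.
- **(T) Triality.** A factor $Spin(8)$ acts on $X$ as $U_1\oplus U_2\oplus(\text{trivial})$, where $U_1,U_2$ are inequivalent irreducible representations of dimension 8.
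- **(Q) Quaternions.** A factor $Sp(n)$ with $24\mid n$ acts on $X$ as $\mathbb H^n\oplus(\text{trivial})$.

**Theorem 3.** *For connected $G$, a continuous breaker exists if and only if (R), (T) or (Q) holds.*

The proof is in Appendix B.3. The breakers are easy to describe. Under (R), output a constant whose stabilizer is the subgroup. Under (T), output $Ju_1$, where $J$ is a complex structure on $U_1$. Under (Q), use a quaternionic vector field on the sphere. The substance of the theorem is that nothing works on any other input space.

**Corollary 4.** *For arbitrary $G$ with identity component $G^0$, a continuous breaker exists if and only if $H\not\subset G^0$ or $G^0$ satisfies (R), (T) or (Q).*

This is deduced in Appendix B.4.

## 4. Breaking Symmetry with Linear Layers

The three conditions correspond to three levels of expressivity.

**Theorem 5.** *Let $G$ be connected. A constant breaker exists if and only if (R) holds. A linear breaker exists if and only if (R) or (T) holds. Both steps of the hierarchy are strict:*

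| Input | Constant | Linear | Continuous |
|---|---|---|---|
| $SO(4)$ on $\mathbb R^4$ | yes | yes | yes |
| $Spin(8)$ on $U_1\oplus U_2$ | no | yes | yes |
| $Sp(24)$ on $\mathbb H^{24}$ | no | no | yes |

Appendices B.5 and C contain the proof. Each "no" holds for every output representation, so extra channels and higher tensor orders do not help.

## 5. Applications

**Three-dimensional data.** On a nontrivial representation of SO(3), every continuous relaxed equivariant map is equivariant. Indeed, generic orbits have dimension at least 2 and proper closed subgroups have dimension at most 1, so (R) fails.

**Point clouds.** Let $SO(d)$, $d\ge2$, act on $k\ge1$ vectors. A continuous breaker exists exactly in the following cases:

- $k=1$ and $d\ge4$ is even;
- $d=7$ and $k\le2$;
- $d=8$ and $k\le3$.

Here (R) asks for a proper subgroup that is transitive on $\min(k,d-1)$-frames. Among the proper subgroups listed in (F1) below, only $\mathrm G_2$ and $Spin(7)$ are transitive on 2-frames. Their transitivity stops at 2-frames and 3-frames respectively.

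**Most likely outputs.** Suppose a symmetric distribution $p(y\mid x)$ has maximizers that form a single $G_x$-orbit for each $x$. Kaba and Ravanbakhsh show that every choice of maximizer is relaxed equivariant. If some maximizer is not unique and $X$ lies outside our list, then every such predictor is discontinuous.

## 6. Conclusion

For a connected group, deterministic and continuous symmetry breaking is possible only when a smaller group has the same orbits, or in two exceptional families. Our results concern maps defined on a whole representation. They do not classify layers defined only on inputs with a prescribed non-generic symmetry, which Kaba and Ravanbakhsh also consider. We leave open whether the breaker for $Sp(24)$ can be polynomial.

## Appendix A. Background

**Group actions.** Principal points are open and dense. Their stabilizers act trivially on the normal space to the orbit, and every stabilizer contains a conjugate of $H$. Hence (R) is equivalent to $G=G'H$ for some proper closed $G'$. Every closed subgroup is the stabilizer of a vector in some representation (Mostow–Palais).

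**Spheres and frames.** Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $d$. Write $V_k(\mathbb F^n)$ for the space of orthonormal $k$-frames.

- **(F1)** The compact connected linear groups transitive on spheres are $SO(n)$, $U(n)$, $SU(n)$, $Sp(n)$, $Sp(n)U(1)$, $Sp(n)Sp(1)$, and $\mathrm G_2$, $Spin(7)$, $Spin(9)$ on $S^6,S^7,S^{15}$ (Montgomery–Samelson, Borel).
- **(F2)** The maximal number of independent vector fields on $S^{n-1}$ is $\rho(n)-1$, where $\rho(2^{4a+b}\cdot\text{odd})=8a+2^b$ for $0\le b\le3$. No sphere of dimension above 7 is an H-space (Adams).
- **(F3)** The bundle $V_2(\mathbb H^n)\to S^{4n-1}$ has a section if and only if $24\mid n$ (James).
- **(F4)** The SO and SU pairs with even $m$ in Proposition 2(a) are rigid (Leonard).
- **(F5)** The mod 2 cohomology of $V_k(\mathbb F^n)$, $k<n$, has a simple system of generators $z_j$ of degree $d(j+1)-1$, for $n-k\le j<n$. They are compatible with forgetting vectors, and $Sq^{di}z_j=\binom ji z_{i+j}$ (Borel; see Mimura and Toda).
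- **(F6)** The group $\pi_6$ is $\mathbb Z/12$ for $SU(2)$, $\mathbb Z/6$ for $SU(3)$, $\mathbb Z/3$ for $\mathrm G_2$, and zero for all other simply connected compact simple groups.

**Small representations.**

- **(F7)** The only irreducible compact connected linear group in odd dimension whose principal orbits have codimension 2 is SO(3) on $\mathbb R^5$ (Hsiang and Lawson).
- **(F8)** A complex irreducible symplectic representation of a simple group, of dimension less than that of the group, is the standard one of $Sp(n)$ or has dimension 14, 20, 32, 56 or 64 (Andreev et al.).
- **(F9)** Let $\Gamma$ be simple and simply connected, acting nontrivially. Suppose its principal stabilizer has a simple factor $K$ of rank at least 2. Up to automorphisms and trivial summands, the possibilities are below (Hsiang and Hsiang; Elashvili; see also Gorodski et al., who point out an erroneous $Spin(14)$ entry in the first source).

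| $\Gamma$ | Representation | $K$ |
|---|---|---|
| $Spin(n)$ | $(n-m)\mathbb R^n$ | $Spin(m)$, $m\ge5$ |
| $SU(n)$ | $(n-m)\mathbb C^n$ | $SU(m)$, $m\ge3$ |
| $Sp(n)$ | $(n-m)\mathbb H^n$ | $Sp(m)$, $m\ge2$ |
| $Spin(7)$ | $\mathbb R^8$ | $\mathrm G_2$ |
| $Spin(8)$ | $U_1\oplus U_2$ | $\mathrm G_2$ |
| $Spin(9)$ | $\mathbb R^{16}$; $\mathbb R^{16}\oplus\mathbb R^9$ | $Spin'(7)$; $\mathrm G_2$ |
| $Spin(10)$ | $\mathbb C^{16}$ | $SU(4)\subset SU(5)$ |
| $F_4$; $E_6$; $E_7$ | $\mathbb R^{26}$; $\mathbb C^{27}$; $\mathbb H^{28}$ | $Spin(8)\subset Spin(9)$ |

In the remaining cases, $K=SU(3)$ lies in a subgroup $\mathrm G_2$ of $\Gamma$. They are:

- $\mathrm G_2$ on $\mathbb R^7$, and $F_4$ on $2\mathbb R^{26}$;
- $Spin(7)$ on $\mathbb R^7\oplus\mathbb R^8$ or $2\mathbb R^8$;
- $Spin(8)$ on three 8-dimensional summands, not all equivalent;
- $Spin(9)$ on $2\mathbb R^{16}$ or $\mathbb R^{16}\oplus2\mathbb R^9$;
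- $Spin(10)$ on $\mathbb C^{16}\oplus\mathbb R^{10}$.

## Appendix B. Proofs

### B.1 Proposition 1

Let $\phi$ be a continuous breaker. By density, there is a principal $x$ such that $H=G_x$ moves $y=\phi(x)$. Then $f(g)=g^{-1}\phi(gx)$ takes values in $Hy\cong H/H_y$ and satisfies $f(gh)=h^{-1}f(g)$.

Conversely, suppose $f:G\to H/M$ is given. Choose a vector $y$ with $G_y=M$, and identify $H/M$ with $Hy$. A principal orbit has an invariant neighbourhood $G/H\times D$, with trivial action on the open disc $D$. Take a bump function $\beta$ on $D$, put $\phi(gH,t)=\beta(t)\,gf(g)$, and extend by zero. This map is well defined and continuous. It is relaxed equivariant because $f$ takes values in one $H$-orbit, and it is a breaker because $M\neq H$. ∎

### B.2 Proposition 2

The first lemma is a geometric form of the clutching arguments of Leonard and of Čadek and Crabb.

**Lemma 6.** *Let a compact connected group $M$ act on $\mathbb F^m$. Suppose that $j$-dimensional subspaces $P,Q$ satisfy $gP\cap Q=0$ for all $g\in M$. Then the orbit map $M\to V_j(\mathbb F^m)$ is null-homotopic. Consequently every associated vector bundle over a suspension has $j$ independent sections.*

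*Proof.* Choose frames $p,q$ of $P,Q$. The tuples $(1-t)gp+tq$ are independent, so orthonormalizing them gives the null-homotopy. A constant frame on one cone of the suspension therefore extends over the other. ∎

In particular, if $M$ is not transitive on the unit sphere, there is a nowhere zero section. An invariant splitting into two parts of real dimension at least $j$ gives $j$ sections that are independent over $\mathbb R$.

**Lemma 7.** *Let $m\equiv1\pmod 4$ and $m\ge5$. If $SO(m+1)\to S^m$ or $SU(m+1)\to S^{2m+1}$ reduces to a proper connected semisimple subgroup $M$, then $M$ fixes a nonzero vector of $\mathbb R^m$ or $\mathbb C^m$ respectively.*

The real case is known from Bor et al. together with Martínez-Sandoval. We include a short proof.

*Proof, real case.* By (F2), $S^m$ does not have two independent fields. We may assume $M\ne1$. Let $P$ be a plane rotated by a maximal torus of $M$, so that its unit circle lies in one orbit. If this orbit had codimension at least 2 in $S^{m-1}$, a generic great circle would miss it, contradicting Lemma 6. By (F1), $M$ is not transitive. So principal orbits have codimension 2 in $\mathbb R^m$.

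If $M$ is reducible, Lemma 6 forces an invariant line, which is then fixed. Otherwise $M=SO(3)\subset SO(5)$ by (F7). The lift $S^3\to Spin(5)$ has Dynkin index 10. It therefore induces zero on $\pi_4(S^3)$, which is generated by the Hopf class $\eta$ of order 2. Then $TS^5$ would be trivial, which is false.

*Complex case.* The associated bundle $E$ satisfies $E\oplus\mathbb R=TS^{2m+1}$. By (F2), it has at most two real independent sections. If $M$ is reducible, Lemma 6 again gives a fixed complex line.

Suppose $M$ is irreducible. Let $Z\subset\mathbb{CP}^{m-1}$ be the orbit of the highest weight line, a smooth projective variety of dimension $r$. By Lemma 6, the $M$-translates of a projective line cannot all lie in a subvariety of codimension at least 2, since a generic line misses such a subvariety.

If $Z$ contains a line, it thus has codimension at most 1. Codimension 0 gives $M=SU(m)$ by (F1), since $m$ is odd. In codimension 1, $Z$ is not a hyperplane, by irreducibility. It is therefore a quadric, because smooth hypersurfaces of higher degree have finite linear automorphism groups. Then $M$ preserves a real form of $\mathbb C^m$, and Lemma 6 gives $m$ real sections. This is a contradiction.

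If $Z$ contains no line, every nonzero coefficient of the highest weight is at least 2, since a coefficient 1 gives a line as an $SL_2$-orbit. So $\mathcal O_Z(1)$ is a product of two very ample bundles, and its sections realize all 2-jets at a point. By Borel–Weil, $m\ge\binom{r+2}2$. The union of the tangent lines of $Z$ is invariant and has dimension at most $2r$, so $m-1\le2r+1$. Since $m$ is odd, $\binom{r+2}2\le m\le2r+1$. This forces $m\le3$, a contradiction. ∎

We now prove Proposition 2. In every case the base $B$ is 2-connected. A proper reduction therefore gives one to a connected semisimple subgroup $M$, possibly trivial. For the classical pairs, let $E$ be the standard associated $\mathbb F^m$-bundle.

**(a)** In view of (F4), two cases remain. Proper subgroups of $Sp(m)$ and $SU(3)$ are not transitive on the unit sphere. Lemma 6 then contradicts (F3) in the first case, and gives a nowhere zero vector field on $S^6$ in the second.

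**(b), $m\equiv3\pmod4$.** Here $B=V_2(\mathbb F^{m+2})$. Put $a=d(m+1)-1$. Removing the top cell of $B$ leaves $A=S^a\cup e^{a+d}$, which is a suspension by Freudenthal's theorem.

By (F1), $M$ is not transitive on the unit sphere of $\mathbb F^m$, unless $M=\mathrm G_2\subset SO(7)$. In the non-transitive case, Lemma 6 lifts the inclusion of $A$ to a map $s:A\to V_3(\mathbb F^{m+2})$. We have $s^*z_{m-1}=0$ for degree reasons, and $s^*z_{m+1}\ne0$. This contradicts
$$Sq^{2d}z_{m-1}=\tbinom{m-1}2z_{m+1}=z_{m+1}.$$

If $M=\mathrm G_2$, the spinor bundle of $E$ has a nowhere zero section. This bundle is pulled back from a half-spin bundle of $S^8$, whose Euler class is a generator. By the Gysin sequence, that class stays nonzero in $H^8(V_2(\mathbb R^9);\mathbb Z)=\mathbb Z/2$, a contradiction.

**(b), $m\equiv1\pmod4$.** Now $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Apply Lemma 7 on a fibre of $B\to S^{d(m+2)-1}$. It shows that $M$ fixes a vector, so $E$ has a unit section over all of $B$.

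We exclude this by Eckmann's classical argument. Rescaling the section gives a continuous product $u\times v$ on $\mathbb F^{m+2}$, orthogonal to $u$ and $v$, with $|u\times v|^2=|u|^2|v|^2-|\langle u,v\rangle|^2$. With the inner product linear in its first slot, define
$$(a,u)(b,v)=\big(ab-\langle u,v\rangle,\ av+\bar bu+u\times v\big).$$
This product has a unit and multiplies norms. So the unit sphere of $\mathbb F^{m+3}$ is an H-space, contradicting (F2).

**(c)** The map $V_5(\mathbb R^9)\to V_4(\mathbb R^9)$ has no section, since $Sq^4z_4=z_8$ and a section would kill $z_4$ but not $z_8$.

For SO(5), Lemma 7 applied over $SO(6)/SO(5)$ shows that $M$ fixes a vector. This gives such a section.

For SO(6), Lemma 6 applied over $S^6$ shows that $M$ is transitive on $S^5$. By (F1), $E$ then has an orthogonal complex structure $J$, depending on $(x_1,x_2,x_3)\in V_3(\mathbb R^9)$. Appending $Jx_4$ to $(x_1,\dots,x_4)$ again gives such a section.

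**(d)** Let $B=Spin(9)/K$, with projection $\pi:B\to S^{15}$. We first exclude two situations, using cohomology modulo a prime $p$:

1. $K=\mathrm G_2$, $M$ is proper, and $p=3$;
2. $K=Spin'(7)$, $M=\mathrm G_2$, and $p=5$.

In the first, $B$ is an $S^7$-bundle over $S^{15}$, and $H^*(BM)$ is polynomial on generators of degree 4 or 6. In the second, $B=S^{15}$, and the generators have degrees 4 and 12.

The reduction is a section $B\to Spin(9)/M$. View the target as the fibre of $BM\to BSpin(9)$. Let $C$ be the mapping cone of $B\to BM$, and let $c:C\to BSpin(9)$ be the induced map. The generators of $H^*(BM)$ lift to $C$, so
$$H^*(C)=R\oplus I,\qquad R\cong H^*(BM),\qquad I=\delta\widetilde H^*(B),$$
where $R$ is a subalgebra and the coboundary $\delta$ is injective. Products of $I$ with classes of positive degree vanish. Hence all decomposable classes lie in $R$.

In degree $18-2p$, the ideal $I$ is zero and $R$ has no generator. So the pullback of the Pontryagin class of this degree is decomposable. This class is $p_3$ when $p=3$, and $p_2$ when $p=5$. A computation with symmetric polynomials gives, modulo decomposables,
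$$\mathcal P^1p_3\equiv-8p_4\quad(p=3),\qquad \mathcal P^1p_2\equiv8p_4\quad(p=5).$$
Since $\mathcal P^1$ is a derivation, $c^*p_4$ is decomposable. As $p_1,\dots,p_4$ generate $H^*(BSpin(9))$, we get $c^*H^{16}(BSpin(9))\subset R$.

On the other hand, the Euler class of the spin representation is the transgression of the fundamental class of $S^{15}$. It therefore pulls back to $\pm\delta\pi^*[S^{15}]$, a nonzero element of $I$. This contradiction excludes both situations.

It remains to consider $K=Spin'(7)$ with $M$ not transitive on $S^6$. By Lemma 6, the associated rank 7 bundle over $S^{15}$ has a unit section. Its pullback reduces $Spin(9)\to Spin(9)/\mathrm G_2$ to $SU(3)$, which is situation 1. ∎

### B.3 Theorem 3

**Constructions.** A constant $u$ is relaxed equivariant exactly when $G=G_uG_x$ for all $x$. So a constant breaker exists exactly under (R).

Under (T), let $J$ be an orthogonal complex structure on $U_1$, and put $\phi(u_1,u_2,x_0)=Ju_1$. The summands are $G$-invariant, since they are isotypic for a normal connected subgroup of the connected group $G$. The vectors $gJu_1$ and $Jgu_1$ have equal length and are orthogonal to $gu_1$. If $u_1\ne0$, the stabilizer of $gx$ in $Spin(8)$ contains a $\mathrm G_2$, which is transitive on the spheres in $(gu_1)^\perp$. So $\phi(gx)\in G_{gx}\,g\phi(x)=gG_x\phi(x)$. The same $\mathrm G_2$ moves $\phi(gx)$, so $\phi$ is a breaker.

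Under (Q), (F3) gives a continuous map $v:\mathbb H^n\to\mathbb H^n$ with $|v(u)|=|u|$ and $v(u)\perp u\mathbb H$. Put $\phi(u,x_0)=v(u)$. The group $G$ preserves quaternionic lines, and $Sp(n-1)$ is transitive on the spheres in $(u\mathbb H)^\perp$. The previous argument applies.

**Necessity.** Passing to a finite cover changes none of the conditions, so assume $G$ is the product of a torus and its factors. The next lemma is a case of the isotropy lemma of Wilking (2006), with a direct proof for linear actions.

**Lemma 8.** *A simple factor $K$ of $H^0$ of rank at least 2 lies in a single factor of $G$.*

*Proof.* Otherwise the adjoint representation of $K$ occurs in $\mathfrak g/\mathfrak h$. We show that this never happens, for any compact $G$. Take a counterexample with $\dim X$ minimal, and let $\nu$ be the normal space to the orbit at a principal point $x$.

If $\dim\nu=1$, the action is transitive on the sphere. By (F1), every irreducible $K$-summand of $\mathfrak g/\mathfrak h$ then has dimension less than $\dim K$, a contradiction.

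Otherwise pick $z\in\nu$ independent of $x$. Let $\mathfrak m$ be the adjoint-isotypic part of $\mathfrak g/\mathfrak h$. Since $H$ fixes $\nu$, the adjoint-isotypic part of $X$ is $\mathfrak mx$. The operator $\xi x\mapsto\xi z$ on this space is symmetric, because $\langle z,[\xi,\eta]x\rangle=0$. Let $\lambda$ be a real eigenvalue and put $z'=z-\lambda x\neq0$. Then $\mathfrak g_{z'}/\mathfrak h$ contains the adjoint representation of $K$.

The slice representation of $G_{z'}$ contains $x$ and has principal stabilizer $H$. Removing its fixed line $\mathbb Rz'$ gives a smaller counterexample. ∎

**Lemma 9.** *Suppose (R) fails. Let $x$ be principal and $H=G_x$. Let $N$ be the product of the groups $H\cap\Gamma$, over the factors $\Gamma$ as in (T) or (Q). Then every continuous relaxed equivariant $\phi$ satisfies $H\phi(x)=N\phi(x)$.*

*Proof.* We first show that every simple factor $K\not\subset N$ of $H^0$ is rigid in $G$.

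Let $K$ have rank 1, and suppose $f:G\to K/M$ violates rigidity. Since $\dim M\le1$, the restriction $f|_K$ is an isomorphism on $\pi_6$. So $\pi_6(K)=\mathbb Z/12$ injects into $\pi_6(G)$. By (F6), $K$ projects onto a factor $SU(2)$. Deleting this factor gives (R).

Let $K$ have rank at least 2. By Lemma 8 it lies in a factor $\Gamma$, whose principal stabilizer is $H\cap\Gamma$. This factor acts nontrivially because (R) fails, so (F9) applies. A proper subgroup of $\Gamma$ that is transitive on $\Gamma/K$ would give (R). This excludes the following pairs.

| $\Gamma/K$ | Transitive subgroup |
|---|---|
| $Spin(2k)/Spin(2k-1)$ | $SU(k)$ |
| $SU(2k)/SU(2k-1)$ | $Sp(k)$ |
| $Spin(7)/Spin(m)$, $m=5,6$ | $\mathrm G_2$ |
| $Spin(8)/Spin(m)$, $m=5,6$ | $Spin'(7)$ |
| $Spin(7)/\mathrm G_2$ | $Spin(6)$ |

Every other entry of (F9) either is (T) or (Q), or has an intermediate group $K\subset\Gamma'\subset\Gamma$ with $(K,\Gamma')$ listed in Proposition 2, up to the spin covering. That covering does not affect rigidity, since $M$ may be enlarged by its kernel. By restriction of $f$, rigidity in $\Gamma'$ implies rigidity in $G$. This proves the first claim.

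Now put $y=\phi(x)$ and define $f:G\to Hy$ as in B.1. The map $f$ is onto and $G$ is connected, so $Hy=H^0y$. Let $L=N\cdot(H^0\cap G_y)$, and suppose $L\ne H^0$. Then $f$ induces an $H^0$-equivariant map $\bar f:G\to H^0/L$. For a simple factor $K$ of $H^0$, write $\bar K$ for its adjoint group. There are three cases.

*$L$ contains every simple factor.* Then $H^0/L$ is a torus of positive dimension, and $\bar f|_{H^0}$ is nonzero on $\pi_1\otimes\mathbb Q$. So $H^0$ projects nontrivially to the torus of $G$. The kernel of a character of $G$ that is nontrivial on $H^0$ gives (R).

*$L$ has proper image in some $\bar K$.* Then $K\not\subset N$, and projecting $\bar f$ contradicts the rigidity of $K$.

*$L$ projects onto every $\bar K$ but does not contain some $K$.* Again $K\not\subset N$. By Goursat's lemma, the image of $L$ in some $\bar K\times\bar K'$ is the graph of an isomorphism. As a $K$-space, the quotient by this graph is $\bar K$. Projecting $\bar f$ again contradicts rigidity.

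Hence $L=H^0$, and $Hy=Ny$. ∎

If (R), (T) and (Q) all fail, then $N=1$. So $\phi$ is equivariant on the principal points, and everywhere by continuity. This proves Theorem 3. ∎

### B.4 Corollary 4

The group $H/(H\cap G^0)$ acts freely on the components of $G$. So there is a locally constant $H$-equivariant map $G\to H/(H\cap G^0)$, and $H$ is not rigid if $H\not\subset G^0$.

If $H\subset G^0$, then $H$ is also the principal stabilizer for $G^0$. The bundle $G\to G/H$ is a disjoint union of copies of $G^0\to G^0/H$. Apply Proposition 1 and Theorem 3. ∎

### B.5 Theorem 5

Constants were treated in B.3. If $u$ is a constant breaker, then $x\mapsto x\otimes u$ is a linear one. The breaker constructed under (T) is linear as well.

Conversely, suppose that (R) and (T) fail, and let $W$ be linear and relaxed equivariant. Let $\Gamma_1,\dots,\Gamma_r$ be the factors as in (Q). Write $X=X_0\oplus X_1\oplus\dots\oplus X_r$, where $X_i=\mathbb H^{n_i}$ is the part on which $\Gamma_i$ acts. Let $W_i$ be $W$ composed with the projection to $X_i$.

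Rescaling the other summands by $t>0$ preserves relaxed equivariance. Letting $t\to0$ and using compactness of $gG_x$, we see that $W_i$ is relaxed equivariant on $X$. It suffices to show that $H=G_x$ fixes $y=W_ix$ for every principal $x$.

Put $K_j=H\cap\Gamma_j$, $K_0=1$ and $\Gamma'=\prod_{j\ne i}\Gamma_j$. For $g\in\Gamma'$ we have $W_i(gx)=y$, so Lemma 9 gives $g^{-1}y\in Ny$. Let $\Lambda$ be the projection to $\Gamma'$ of the stabilizer of $y$ in $K_i\times\Gamma'$. We have just shown that $\Gamma'=\Lambda\prod_{j\neq i}K_j$. Since (R) fails, $\Lambda=\Gamma'$. Thus $\Gamma'y\subset K_iy$, and so $Hy=Ny=K_iy$.

For $i=0$ this finishes the argument. For $i\ge1$ it shows that $W|_{X_i}$ is relaxed equivariant for $\Gamma_i$ alone. Proposition 10 below then shows that $K_i$ fixes $y$.

We finish with the table. For SO(4), the subgroup SU(2) gives (R). For $Sp(24)$, (R) fails by (F1). For $Spin(8)$, a proper connected subgroup transitive on $S^7\times S^7$ would have dimension at least 14. By (F1), it would act on $U_1$ as $Spin(7)$, $U(4)$ or $SU(4)$. Its stabilizer there would be locally $\mathrm G_2$, $U(3)$ or $SU(3)$, and none of these is transitive on the second $S^7$. ∎

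## Appendix C. Linear Maps on Quaternionic Space

**Proposition 10.** *Let $24\mid n$. Every real-linear map $W:\mathbb H^n\to Y$ that is relaxed equivariant for $Sp(n)$ is equivariant.*

We show that $Wx$ involves only a few directions, encode these in a matrix of constant rank, and prove that the rank is one.

Put $\ell=\rho(4n)-4$ and $k_0=1+\lfloor\ell/4\rfloor$. From $\ell\le2\log_2(n/3)+2$ and $n\ge24$ we get
$$\ell\le n/3,\qquad 6k_0\le n,\qquad 3k_0^2<2n.$$

### C.1 Small support

**Claim.** *Each $x\ne0$ lies in a quaternionic subspace $\Sigma$ of dimension at most $k_0$ such that $Sp(\Sigma^\perp)$ fixes $Wx$.*

As in B.1, the bundle $Sp(n)\to S^{4n-1}$ reduces to the stabilizer of $(x,Wx)$, and hence to its connected semisimple part $M$. The associated bundle $E$, with fibre $\mathbb H^{n-1}$, satisfies $E\oplus\mathbb R^3=TS^{4n-1}$. By (F2) it has at most $\ell$ real independent sections. By Lemma 6, every $M$-invariant splitting of $\mathbb H^{n-1}$ has a part of real dimension at most $\ell$.

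Let $U$ be minimal among invariant real subspaces of dimension greater than $\ell$. Its codimension is at most $\ell$. It is irreducible, since otherwise $4n-4\le3\ell$. By dimension it is a whole isotypic component, and is therefore quaternionic. Its complex dimension $D$ satisfies $2n-2-\ell/2\le D\le2n-2$.

Suppose the universal cover of $M$ splits as $M_1\times M_2$, with both groups acting nontrivially on $U$. Under each $M_i$, the space $U$ is a sum of at least two isomorphic modules. So it splits into two parts of real dimension at least $\frac13\dim_{\mathbb R}U>\ell$. By Lemma 6, the orbit map to $V_{\ell+1}(\mathbb R^{4n-4})$ kills $\pi_*(M_1)\oplus\pi_*(M_2)$. It thus kills the clutching class, which gives $\ell+1$ sections. Hence the image $M_U$ of $M$ in $Sp(U)$ is simple.

If $\dim M_U+2\ell<2D-1$, general position provides real $(\ell+1)$-planes $P,Q\subset U$ as in Lemma 6. Therefore $\dim M_U\ge2D-1-2\ell>D$. We have $42\le D\le46$ for $n=24$, and $D>64$ for $n\ge48$. By (F8), $M_U=Sp(U)$.

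The corresponding simple factor of $M$ acts trivially on the complement of $U$ in $\mathbb H^{n-1}$, whose dimension is too small to carry a nontrivial representation. Take $\Sigma$ to be the complement of $U$ in $\mathbb H^n$. ∎

### C.2 A matrix of constant rank

Regard $V=\mathbb H^n$ as $\mathbb C^{2n}$, with symplectic form $\omega$ identified with the invariant bivector. By Weyl's construction, $Y$ embeds in the traceless part of a finite sum $\mathcal T(V)=\bigoplus_aV^{\otimes d_a}$. Let $\pi$ be the orthogonal projection onto the traceless part. Its kernel is spanned by tensors with $\omega$ inserted in two slots. We need two standard properties, for a quaternionic subspace $\Sigma$.

First, every traceless tensor fixed by $Sp(\Sigma^\perp)$ lies in $\pi\mathcal T(\Sigma)$. By the first fundamental theorem of invariant theory, such a tensor is built from tensors on $\Sigma$ and copies of $\omega_{\Sigma^\perp}=\omega-\omega_\Sigma$. Modulo $\ker\pi$, each copy can be replaced by $-\omega_\Sigma$.

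Second, $\pi$ is injective on $\mathcal T(\Sigma)$ if $2\dim_{\mathbb H}\Sigma\le n$. Indeed, let $I$ be the graph of a complex-linear map $\Sigma\to\Sigma^\perp$ that reverses the sign of $\omega$. Then $I$ is isotropic, so $\mathcal T(I)$ is traceless. It also projects orthogonally onto $\mathcal T(\Sigma)$. Hence no nonzero element of $\mathcal T(\Sigma)$ is orthogonal to all traceless tensors.

By C.1, each $Wx$ therefore has a unique lift $\widetilde Wx$ lying in some $\mathcal T(\Sigma)$ with $\dim\Sigma\le k_0$. The lift is real-linear in $x$, because three such subspaces span dimension at most $3k_0\le n/2$. By uniqueness, $Wx'=gWx$ implies $\widetilde Wx'=g\widetilde Wx$.

Form a quaternionic matrix $B(x)$ with first column $x$. Its other columns are the vectors of $V$ obtained from $\widetilde Wx$ by fixing all tensor indices but one. Its image is the smallest quaternionic subspace $\Sigma\ni x$ with $\widetilde Wx\in\mathcal T(\Sigma)$.

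For unit $x$, all pairs $(x,Wx)$ lie in one orbit. So $B(x)$ has the same rank $k\le k_0$ for every $x\ne0$. If $k=1$, then $G_x$ fixes $Wx$, and Proposition 10 follows.

### C.3 The rank is one

**Lemma 11.** *Let $B(x)$ be a quaternionic matrix depending real-linearly on $x\in\mathbb H^n$, with first column $x$ and rank $k$ for all $x\ne0$. If $3k^2<2n$, then $k=1$.*

*Proof.* Suppose $k\ge2$. Differentiating the constant rank condition gives the familiar inclusion
$$B(x')\ker B(x)\subset\operatorname{im}B(x)\qquad(x\ne0,\ x'\text{ arbitrary}).\tag{1}$$
Fix $x_0\ne0$, and put $U=\operatorname{im}B(x_0)$ and $R=(\ker B(x_0))^\perp$. By (1), each $B(x)$ has only three blocks:
$$a(x):R\to U,\qquad b(x):R^\perp\to U,\qquad c(x):R\to U^\perp.$$
The space $Z=\{x:a(x)=0\}$ has real dimension at least $4n-4k^2>2k^2$. On $Z\setminus0$, the ranks of $b$ and $c$ add up to $k$. Both are lower semicontinuous, so both are constant.

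*The image of $b$ is constant on $Z\setminus0$.* It defines a smooth map to a Grassmannian of real dimension at most $k^2$. Each fibre, with 0 added, is a linear subspace. Fibres through points where the differential has maximal rank have codimension at most $k^2$ in $Z$. If the map were not constant, there would be two distinct such fibres. They would meet outside 0, which is absurd.

Call this image $U_0$. In the same way, $\ker c(x)=R_0$ is constant on $Z\setminus0$, and $\dim R_0=\dim U_0$. Let $R_1$ be the orthogonal complement of $R_0$ in $R$. For $x\in Z\setminus0$,
$$\ker B(x)=R_0\oplus\ker b(x),\qquad\operatorname{im}B(x)=U_0\oplus\operatorname{im}c(x).$$

*These spaces $\operatorname{im}c(x)$ have zero intersection.* Suppose $w\ne0$ lies in all of them. Then $c(x)r(x)=w$ defines a continuous map $r:Z\setminus0\to R_1\setminus0$. It is injective, because $c(x-x')$ is injective on $R_1$ when $x\ne x'$. This is impossible, as $\dim_{\mathbb R}Z>4k$. The same argument applied to the adjoints $b(x)^*$ shows that the spaces $\ker b(x)$ span $R^\perp$.

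Applying (1) for all $x\in Z\setminus0$ now gives $B(x')(R_0\oplus R^\perp)\subset U_0$ for every $x'$. So $\operatorname{im}B(x')\subset U_0+B(x')R_1$, a space of dimension at most $k$. Equality must hold for $x'\ne0$, and then $U_0\subset\operatorname{im}B(x')$.

*The space $U_0$ is zero.* Suppose $0\ne u\in U_0$. For any $v$ and small $\varepsilon\ne0$, the image of $B(u+\varepsilon v)$ contains both $u$ and $u+\varepsilon v$, and hence $v$. By continuity of the image, $\operatorname{im}B(u)$ contains every $v$. This contradicts $k<n$.

Thus every $B(x)$ with $x\ne0$ has kernel $R^\perp$. Let $r_1$ be the projection of the first basis vector to $R$, so that $B(x)r_1=x$. Choose $r_2\in R$ independent of $r_1$. The real-linear map $Ax=B(x)r_2$ satisfies $Ax\notin x\mathbb H$ for all $x\ne0$.

We conclude as in Wood's (1985) proof that quaternionic eigenvalues exist. For unit quaternions $q$ and $t\in[0,1]$, the maps
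$$x\longmapsto(1-t)\,xq+t\,Ax$$
are invertible. They give a null-homotopy of the map $S^3\to GL(4n,\mathbb R)$ defined by right multiplication. But that map represents $n$ times a generator of $\pi_3=\mathbb Z$. This contradiction proves the lemma, and with it Proposition 10. ∎
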